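\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\widehat{\mathcal{R}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\begin{document}

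\title[Coherent, weakly separable decompositions]{A classification of coherent, weakly separable log-partition decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62B11; Secondary 94A17, 39B22, 39B82, 62F15}
\keywords{Log-partition function; variational free energy; R\'enyi divergence; tempered posterior; weak separability; characterization theorem}

\begin{abstract}
Let $p$ and $Q$ be probability densities with bounded logarithms, let $u$ be a bounded log-weight, and put $\Psi_p(u)=\log\E_p[e^u]$. Rubin showed that, on a finite set, the free energy $F=D(Q\,\|\,p)-\E_Q[u]$ is the only upper bound on $-\Psi_p(u)$ of the form $A(Q,p)+B(Q,u)$ that is exact at the posterior $Q\propto pe^u$. We remove both the additive form and the prescribed posterior from the hypotheses. Suppose that, for each $Q$, an upper bound $G(Q;p,u)$ either never reverses its ranking of two log-weights when $p$ changes, or depends on $u$ only through one continuous real statistic. Suppose also that it is exact along some nontrivial update rule that ignores constants and gives the same result sequentially as in one batch. If the space splits into three sets of positive measure, then the rule is $Q\propto pe^{\eta u}$ for a constant $\eta>0$, and $G$ is the R\'enyi free energy of order $1/\eta$. No regularity of the rule is assumed. The corresponding statement holds for positive definite density matrices of size at least two.

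A second theorem allows unbounded log-densities and log-weights in the commutative case. Under the ranking condition and exactness within $\eps$ at the posterior, it gives the precise range of $G-F$ at every non-posterior triple where the terms of $F$ and $\Psi$ are finite. For $\eps=0$, the equality $G=F$ is forced exactly when $\E_Q[e^{-u}]<\infty$ and some R\'enyi divergence of order greater than one from $Q$ to the posterior is finite.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $p$ be a reference distribution and $u$ a log-weight, and write
\[
\Psi_p(u)=\log\E_p[e^u],\qquad \pi_{p,u}=p\,e^{u-\Psi_p(u)}.
\]
In Bayesian inference these are the log-evidence and the posterior. The variational free energy $F(Q;p,u)=D(Q\,\|\,p)-\E_Q[u]$ of a trial distribution $Q$ satisfies
\begin{equation}\label{eq:gibbs}
\Psi_p(u)=-F(Q;p,u)+D(Q\,\|\,\pi_{p,u}).
\end{equation}
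Rubin \cite[Theorem 4.2]{Rubin} proved a converse for strictly positive distributions on a finite set. If $G(Q;p,u)=A(Q,p)+B(Q,u)$, and if $\Psi_p(u)+G(Q;p,u)$ is nonnegative and vanishes at $Q=\pi_{p,u}$, then $G=F$.

This theorem takes two features of $F$ as given: its two terms are combined by addition, and its minimizer is the posterior. The second assumption excludes useful bounds. For $\eta>0$, $\eta\ne1$, define the \emph{R\'enyi free energy}
\begin{equation}\label{eq:Feta-intro}
F_\eta(Q;p,u)=D_{1/\eta}(Q\,\|\,p)-\frac{1}{1-\eta}\log\E_Q\bigl[e^{(1-\eta)u}\bigr],
\end{equation}
where $D_\alpha$ is the R\'enyi divergence of order $\alpha$, and put $F_1=F$. By a theorem of Atar, Chowdhary and Dupuis \cite[Theorem 2.1]{ACD}, the minimum of $F_\eta$ over $Q$ is again $-\Psi_p(u)$, and it is attained at the tempered posterior $\pi_{p,\eta u}$. We ask which other exact bounds appear when neither the formula combining the terms nor the minimizer is prescribed.

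Theorem~\ref{thm:main} shows that, under two weak structural conditions, there are none. The first condition replaces additivity. For fixed $Q$, the reference distribution must not reverse the ranking of two log-weights, or else the log-weight must enter through a single continuous real statistic. The second replaces exactness at the posterior. The bound must be exact along some nontrivial update rule that ignores constant log-weights and for which updating by $u$ and then by $v$ is the same as updating by $u+v$. For bounded log-densities and log-weights on a space with three disjoint sets of positive measure, these conditions force the rule to be a tempered posterior and the bound to be $F_\eta$. The theorem also holds for positive definite density matrices of size at least two. It fails on a two-point set, although there too the first condition and exactness at the posterior force $G=F$ (Corollary~\ref{cor:KL}).

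Theorem~\ref{thm:range} returns to the posterior and removes the boundedness assumptions in the commutative case. It assumes the ranking condition, allows the bound to lose up to $\eps$ at the posterior, and determines all possible values of $G-F$ at a given triple. For $\eps=0$ this settles, for mutually equivalent densities, the extension to general measure spaces raised in \cite[Remark 7.4]{Rubin}. Uniqueness holds on an explicit set of triples and fails at every other admissible triple, even among additively separable bounds.

\subsection*{Relation to prior work}
The closest result is that of Rubin \cite{Rubin}. We keep his notation and adapt his device of dividing an exponential tilt into $k$ steps, each costing $O(k^{-2})$. Sklaviadis et al.\ \cite[Proposition 3]{Sklaviadis} recover the Kullback--Leibler term from a sharp Gibbs bound on a general space, assuming an additive objective, a linear accuracy term, and equality at the posterior. The functionals $F_\eta$ and their variational property are known: see \cite{ACD}, the related formulas in \cite{Anantharam,Birrell}, and \cite{Rubboli} for variational expressions of this type for matrices. Our contribution concerning them is the converse.

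The sequential consistency condition is the coherence of Bissiri, Holmes and Walker \cite{BHW}. They obtain tempered updates from it with further axioms on the rule, including compatibility with restriction to subsets and monotonicity in the loss. McAlinn and Takanashi \cite{McAlinn} obtain the same updates for objectives consisting of an expected loss and an $f$-divergence. Coherence alone permits many other rules, as the work of Cripps \cite{Cripps} on reparametrized Bayesian updating shows. Here the existence of an exact bound takes the place of the further axioms, and the bound is determined together with the rule.

Several ideas in the proofs come from other subjects. The order constructed in Section~\ref{sec:proof} is a revealed preference relation in the sense of Samuelson \cite{Samuelson} and Houthakker \cite{Houthakker}. Inequality \eqref{eq:cycle} is the two-observation case of the homothetic revealed preference condition \cite{Varian}. Lemma~\ref{lem:affine} reduces to Pexider's equation \cite{Aczel}. The extremal bounds in Section~\ref{sec:range} are built from infima over chains, as in Rockafellar's construction of potentials \cite{Rockafellar}.

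\subsection*{Organization}
Sections~\ref{sec:setting} and~\ref{sec:identity} give the notation and the identity satisfied by $F_\eta$. The two theorems are stated in Section~\ref{sec:hyp} and proved in Sections~\ref{sec:proof} and~\ref{sec:range}. Section~\ref{sec:sharp} contains counterexamples to weakenings of the hypotheses, and Section~\ref{sec:discussion} comments on interpretation and scope.

\section{Setting}\label{sec:setting}

We treat two cases together.
\begin{itemize}
\item In the \emph{commutative case}, $(\X,\mu)$ is a probability space, $V=L^\infty(\mu;\R)$, and $\tau(y)=\int y\,d\mu$.
\item In the \emph{matrix case}, $V$ is the space of complex Hermitian $n\times n$ matrices with the operator norm, and $\tau=\tr$.
\end{itemize}
Real numbers are identified with multiples of the unit of $V$ and called constants. We always assume $\dim V\ge2$. The condition $\dim V\ge3$ means that $\X$ splits into three sets of positive measure, or that $n\ge2$. A finite set with uniform $\mu$ gives the setting of \cite{Rubin}.

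Put $\psi(y)=\log\tau(e^y)$ and $\PP=\{e^y:y\in V,\ \psi(y)=0\}$. For $p,Q\in\PP$ and $u\in V$, define
\[
\Psi_p(u)=\psi(\log p+u),\qquad
\pi_{p,u}=\exp\bigl(\log p+u-\Psi_p(u)\bigr),\qquad
\E_Q[u]=\tau(Qu).
\]

We use the following standard facts. For constants $c$ we have $\psi(y+c)=\psi(y)+c$. The function $t\mapsto\psi(y+tw)$ is smooth, and its derivative at zero is $\E_R[w]$, where $R=e^{y-\psi(y)}$. Its second derivative at zero is $\Var_R(w)$ in the commutative case. In the matrix case it is $\sum_{i,j}m(r_i,r_j)|\bar w_{ij}|^2$, where $\bar w=w-\E_R[w]$ is written in an eigenbasis of $R$, the $r_i$ are the eigenvalues, and $m$ is the logarithmic mean. Since $0<m(r,s)\le(r+s)/2$, in both cases the second derivative lies in $[0,\|w\|^2]$ and is positive unless $w$ is constant. Thus $\psi$ is convex, and
\begin{equation}\label{eq:taylor}
0\le\psi(y+w)-\psi(y)-\E_R[w]\le\tfrac12\|w\|^2 .
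\end{equation}

For $\alpha>0$, $\alpha\ne1$, set
\[
D_\alpha(Q\,\|\,p)=\frac{\psi\bigl(\alpha\log Q+(1-\alpha)\log p\bigr)}{\alpha-1},
\qquad D_1(Q\,\|\,p)=D(Q\,\|\,p)=\E_Q[\log Q-\log p].
\]
For matrices this is the log-Euclidean R\'enyi divergence \cite{MosonyiOgawa}. If $Q\ne p$, the numerator is strictly convex in $\alpha$, vanishes at $0$ and $1$, and has derivative $D(Q\,\|\,p)$ at $1$. Hence $D_\alpha(Q\,\|\,p)\ge0$ for every $\alpha>0$, with equality if and only if $Q=p$.

\section{The decomposition identity}\label{sec:identity}

For $\eta>0$ define
\[
F_\eta(Q;p,u)=D_{1/\eta}(Q\,\|\,p)-M_\eta(Q,u),\qquad
M_\eta(Q,u)=\begin{cases}\Psi_Q\bigl((1-\eta)u\bigr)/(1-\eta),&\eta\ne1,\\ \E_Q[u],&\eta=1.\end{cases}
\]
This agrees with \eqref{eq:Feta-intro} in the commutative case. The next statement is the variational formula of \cite{ACD}, written with its residual and in a form that covers both cases.

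\begin{proposition}\label{prop:identity}
For all $\eta>0$, $Q,p\in\PP$ and $u\in V$,
\[
\Psi_p(u)=-F_\eta(Q;p,u)+D_{1/\eta}\bigl(\pi_{Q,(1-\eta)u}\,\|\,\pi_{p,u}\bigr).
\]
The last term is nonnegative, and it is zero if and only if $Q=\pi_{p,\eta u}$.
\end{proposition}

\begin{proof}
For $\eta=1$, substitute $\log\pi_{p,u}=\log p+u-\Psi_p(u)$ in $D(Q\,\|\,\pi_{p,u})$. Otherwise put $\alpha=1/\eta$, so that $\alpha(1-\eta)=\alpha-1$. Then
\[
\alpha\log\pi_{Q,(1-\eta)u}+(1-\alpha)\log\pi_{p,u}
=\alpha\log Q+(1-\alpha)\log p+(\alpha-1)\bigl(\Psi_p(u)-M_\eta(Q,u)\bigr).
\]
Apply $\psi$ and divide by $\alpha-1$. The two arguments of the residual coincide if and only if $\log Q-\log p-\eta u$ is constant.
\end{proof}

\section{Hypotheses and statements}\label{sec:hyp}

As in \cite{Rubin}, the \emph{gap} of a function $G:\PP\times\PP\times V\to\R$ is
\[
\gap(Q;p,u)=\Psi_p(u)+G(Q;p,u).
\]

\begin{definition}[Coherent rule]\label{def:rule}
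A map $T:\PP\times V\to\PP$ is a \emph{coherent rule} if
\[
T(p,c)=p,\qquad T(T(p,u),v)=T(p,u+v)
\]
for all $p\in\PP$, $u,v\in V$ and $c\in\R$. It is \emph{nontrivial} if $T(p,u)\ne p$ for some $(p,u)$.
\end{definition}

No continuity or measurability is required of $T$. For instance, $T(p,u)=h^{-1}(\pi_{h(p),u})$ is a nontrivial coherent rule for every bijection $h$ of $\PP$. Our hypotheses on $G$ are the following.

\begin{itemize}
\item[(W)] \textbf{Weak separability.} For each $Q$, at least one of these conditions holds.
\begin{itemize}
\item[(W1)] If $G(Q;p,v)>G(Q;p,u)$ for some $p$, then $G(Q;p',v)\ge G(Q;p',u)$ for every $p'$.
\item[(W2)] $G(Q;p,u)=\Phi_Q(p,B_Q(u))$, where $B_Q:V\to\R$ is norm-continuous and $\Phi_Q$ is arbitrary.
\end{itemize}
\item[(N)] \textbf{Nonnegativity.} $\gap\ge0$ everywhere.
\item[(C)] \textbf{Coherent tightness.} There is a nontrivial coherent rule $T$ such that $\gap(T(p,u);p,u)=0$ for all $p,u$.
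\end{itemize}

The hypotheses of \cite{Rubin} are (N), additive separability
\[
\text{(S)}\qquad G(Q;p,u)=A(Q,p)+B(Q,u),
\]
and tightness at the posterior,
\[
\text{(T)}\qquad \gap(\pi_{p,u};p,u)=0.
\]
Clearly (S) implies (W1) and (T) implies (C). More generally, (W1) holds for every $G=\Phi(Q,p,B(Q,u))$ with $B$ real-valued and $\Phi$ nondecreasing in its last argument, however irregular $\Phi$ and $B$ may be.

\begin{theorem}\label{thm:main}
Let $\dim V\ge3$, in either the commutative or the matrix case. Let $G$ satisfy (W), (N) and (C), with rule $T$. Then there is a constant $\eta>0$ such that, for all $Q,p\in\PP$ and $u\in V$,
\begin{gather*}
T(p,u)=\pi_{p,\eta u},\qquad G(Q;p,u)=F_\eta(Q;p,u),\\
\gap(Q;p,u)=D_{1/\eta}\bigl(\pi_{Q,(1-\eta)u}\,\|\,\pi_{p,u}\bigr).
\end{gather*}
Conversely, every $F_\eta$ with $\eta>0$ satisfies (S), (N) and (C).
\end{theorem}

In particular, additive separability follows from the hypotheses. When the rule is known to be the posterior, the dimension condition can be dropped.

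\begin{corollary}\label{cor:KL}
Let $\dim V\ge2$, in either case. If $G$ satisfies (W), (N) and (T), then $G=F$ and $\gap(Q;p,u)=D(Q\,\|\,\pi_{p,u})$.
\end{corollary}

This contains the theorem of \cite{Rubin}, including its gauge statement. Indeed, if $A+B=F$, then $A(Q,p)-D(Q\,\|\,p)=-B(Q,u)-\E_Q[u]$, so both sides depend on $Q$ alone.

For the second theorem we work in the commutative case and enlarge the domain. Call $(Q,p,u)$ \emph{admissible} if $Q$ and $p$ are almost everywhere positive probability densities, $u$ is real and measurable, and
\[
D(Q\,\|\,p)<\infty,\qquad u\in L^1(Q),\qquad \Psi_p(u)<\infty .
\]
Functions are identified when they agree almost everywhere, and $D$, $D_\alpha$ and $\Psi$ are given by the same integrals as before. For $\eps\ge0$, let $\mathcal G_\eps$ be the class of real functions $G$ on admissible triples such that
\begin{itemize}
\item (W1) holds whenever the four triples involved are admissible;
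\item $\gap\ge0$ at all admissible triples, and $\gap\le\eps$ at those with $Q=\pi_{p,u}$.
\end{itemize}
For $w\in L^1(Q)$ put $K_Q(w)=\log\E_Q[e^w]-\E_Q[w]\in[0,\infty]$. Set $d_\eps(w)=0$ if $w$ is constant, and otherwise
\begin{equation}\label{eq:d}
d_\eps(w)=\inf_{k\in\{1,2,\dots\}}k\bigl(\eps+K_Q(w/k)\bigr)\in[0,\infty].
\end{equation}

\begin{theorem}\label{thm:range}
Let $\eps\ge0$, let $(Q,p,u)$ be admissible with $Q\ne\pi_{p,u}$, and put $w=\log(\pi_{p,u}/Q)$. As $G$ runs through $\mathcal G_\eps$, the set of values of $(G-F)(Q;p,u)$ is
\[
\begin{cases}
\bigl[\eps-d_\eps(w),\ \eps+d_\eps(-w)\bigr]\cap\R,&\text{if }\E_Q[e^{-u}]<\infty,\\[2pt]
\bigl[\eps-d_\eps(w),\ \infty\bigr),&\text{if }\E_Q[e^{-u}]=\infty.
\end{cases}
\]
Each of these values is attained by a member of $\mathcal G_\eps$ that satisfies (S).
\end{theorem}

\begin{corollary}\label{cor:range}
Let $(Q,p,u)$ be admissible and $w=\log(\pi_{p,u}/Q)$. The following hold at this triple.
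\begin{enumerate}
\item[(a)] Every $G\in\mathcal G_0$ satisfies $G\ge F$. Equality holds for every $G\in\mathcal G_0$ if and only if
\begin{equation}\label{eq:threshold}
\E_Q[e^{-u}]<\infty\quad\text{and}\quad D_r(Q\,\|\,\pi_{p,u})<\infty\ \text{ for some }r>1 .
\end{equation}
\item[(b)] If $w$ is bounded and $\osc w=\esssup w-\essinf w$, then every $G\in\mathcal G_\eps$ satisfies
\[
-\sqrt{\eps/2}\,\osc w\ \le\ G-F\ \le\ 2\eps+\sqrt{\eps/2}\,\osc w .
\]
\item[(c)] If \eqref{eq:threshold} holds and $Q\ne\pi_{p,u}$, the endpoints of the interval in Theorem~\ref{thm:range} are $\pm(1+o(1))\sqrt{2\eps\Var_Q(w)}$ as $\eps\downarrow0$.
\end{enumerate}
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We need a substitute for the points of a finite set. In the commutative case, the Gelfand representation \cite[Chapter 11]{Rudin} identifies $V$, as an ordered algebra, with the continuous real functions on a compact Hausdorff space. The \emph{pure states} are the evaluations at points of that space. In the matrix case, the pure states are the functionals $x\mapsto\langle\xi,x\xi\rangle$ with $\|\xi\|=1$.

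In both cases pure states are linear, take the value $1$ at the unit, and separate the elements of $V$. There are therefore at least three of them if $\dim V\ge3$. They are extreme points of the set of positive normalized functionals, so no three distinct ones are collinear. Call $w,\delta\in V$ \emph{comonotone} if
\[
\bigl(\omega(w)-\omega'(w)\bigr)\bigl(\omega(\delta)-\omega'(\delta)\bigr)\ge0
\quad\text{for all pure states }\omega,\omega'.
\]

\begin{lemma}\label{lem:comonotone}
If $w,\delta\in V$ satisfy
\begin{equation}\label{eq:mixed}
\psi(y+w+\delta)+\psi(y)\ge\psi(y+w)+\psi(y+\delta)\qquad\text{for all }y\in V,
\end{equation}
then $w$ and $\delta$ are comonotone.
\end{lemma}

\begin{proof}
Fix pure states $\omega,\omega'$.

\emph{Commutative case.} With $y=\log\nu$, inequality \eqref{eq:mixed} becomes
\[
\E_\nu[e^{w+\delta}]\ge\E_\nu[e^w]\,\E_\nu[e^\delta]\qquad(\nu\in\PP).
\]
The vectors $(\E_\nu[e^w],\E_\nu[e^\delta],\E_\nu[e^{w+\delta}])$ form a convex subset of $\R^3$, because $\PP$ is convex. Let $\bar\omega=(\omega+\omega')/2$. For each $f\in V$,
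\[
\bar\omega(f)\le\esssup f=\sup_{\nu\in\PP}\E_\nu[f],
\]
where the equality follows by taking $\nu\propto e^{tf}$ and $t\to\infty$. By the separation theorem, the vector $(\bar\omega(e^w),\bar\omega(e^\delta),\bar\omega(e^{w+\delta}))$ lies in the closure of that convex set. Hence
\[
0\le\bar\omega(e^{w+\delta})-\bar\omega(e^w)\bar\omega(e^\delta)
=\tfrac14\bigl(e^{\omega(w)}-e^{\omega'(w)}\bigr)\bigl(e^{\omega(\delta)}-e^{\omega'(\delta)}\bigr),
\]
which gives the assertion.

\emph{Matrix case.} Let $\Pi$ be an orthogonal projection of rank two whose range contains the vectors defining $\omega$ and $\omega'$. Write $x_\Pi$ for the compression of $x\in V$ to that range. For every $s>0$, the off-diagonal part $\Pi x(1-\Pi)+(1-\Pi)x\Pi$ lies between $\pm\bigl(s\Pi+s^{-1}\|x\|^2(1-\Pi)\bigr)$. Since $\tr\exp$ is monotone, letting $t\to\infty$ and then $s\to0$ shows that
\[
\lim_{t\to\infty}\tr\exp\bigl(x-t(1-\Pi)\bigr)=\tr\exp(x_\Pi).
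\]
Replace $y$ by $y-t(1-\Pi)$ in \eqref{eq:mixed} and pass to the limit. This yields \eqref{eq:mixed} for $w_\Pi,\delta_\Pi$ and all Hermitian $2\times2$ matrices $y$. We may therefore assume $n=2$.

Write $x=x_0+\vec x\cdot\vec\sigma$ in terms of the Pauli matrices, so that $\psi(x)=x_0+\log(2\cosh|\vec x|)$. For a unit vector $e\in\R^3$ and fixed $z\in\R^3$,
\[
\log\bigl(2\cosh|te+z|\bigr)=t+e\cdot z+\frac{|z|^2-(e\cdot z)^2}{2t}+O(t^{-2})\qquad(t\to\infty).
\]
Take $\vec y=te$ in \eqref{eq:mixed}, multiply the difference of the two sides by $t$, and let $t\to\infty$. We obtain
\[
\vec w\cdot\vec\delta\ge(e\cdot\vec w)(e\cdot\vec\delta)\qquad\text{for every unit vector }e .
\]
If $\vec w$ or $\vec\delta$ is zero, the assertion is immediate. Otherwise let $\varphi\in[0,\pi]$ be the angle between them, and choose $e$ at angle $\varphi/2$ to both. Then $\cos\varphi\ge\cos^2(\varphi/2)=(1+\cos\varphi)/2$, so $\varphi=0$. Thus $\delta$ is a positive multiple of $w$ plus a constant, and the assertion follows.
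\end{proof}

\begin{lemma}\label{lem:affine}
Let $\dim V\ge3$, and let $\Theta:V\to V$ be a map such that $u-v$ and $\Theta(u)-\Theta(v)$ are comonotone for all $u,v$. Then there is $\eta\ge0$ such that $\Theta(u)-\Theta(0)-\eta u$ is a multiple of the unit for every $u$.
\end{lemma}

\begin{proof}
Take distinct pure states $\omega_1,\omega_2,\omega_3$, and put
\[
\lambda_1=\omega_1-\omega_2,\qquad\lambda_2=\omega_2-\omega_3,\qquad\lambda_3=\omega_1-\omega_3,\qquad f_i=\lambda_i\circ\Theta .
\]
Then $f_3=f_1+f_2$. The map $(\lambda_1,\lambda_2):V\to\R^2$ is onto, since the three states are not collinear. By comonotonicity,
\begin{equation}\label{eq:mono}
\lambda_i(u)>\lambda_i(v)\quad\Longrightarrow\quad f_i(u)\ge f_i(v).
\end{equation}
Define $g_i(s)=\inf\{f_i(u):\lambda_i(u)>s\}$. By \eqref{eq:mono}, $g_i$ is finite and nondecreasing, $f_i(u_k)\to g_i(s)$ whenever $\lambda_i(u_k)$ decreases strictly to $s$, and
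\begin{equation}\label{eq:squeeze}
g_i(s)\le f_i(u)\le g_i(\lambda_i(u))\qquad\text{for }s<\lambda_i(u).
\end{equation}
Choosing $u_k$ with $\lambda_1(u_k)=s+1/k$ and $\lambda_2(u_k)=t+1/k$ gives
\[
g_1(s)+g_2(t)=g_3(s+t)\qquad(s,t\in\R).
\]
Setting $s=0$ or $t=0$ shows that the three functions $g_i-g_i(0)$ coincide. Their common value is additive and nondecreasing, so it equals $s\mapsto\eta s$ for some $\eta\ge0$. Now \eqref{eq:squeeze} gives $f_i(u)=g_i(0)+\eta\lambda_i(u)$.

Thus each pair of distinct pure states $\{\omega,\omega'\}$ has a slope $\eta\ge0$ for which $\omega-\omega'$ annihilates $\Theta(u)-\Theta(0)-\eta u$ for all $u$. This slope is unique because $\omega-\omega'\ne0$, and we have shown that two pairs with a common member have the same slope. Any two disjoint pairs both meet a third pair, so all slopes agree. All pure states therefore take the same value on $\Theta(u)-\Theta(0)-\eta u$. Since they separate $V$, this element is a multiple of the unit.
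\end{proof}

\begin{proof}[Proof of Theorem~{\upshape\ref{thm:main}}]
The converse is Proposition~\ref{prop:identity}. Assume (W), (N) and (C).

\smallskip
\emph{Step 1: an order on log-weights.} Fix $Q$, and define
\[
p_u=T(Q,-u),\qquad \ell(u,v)=\Psi_{p_u}(v)-\Psi_{p_u}(u).
\]
Coherence gives $T(p_u,u)=Q$ and $p_{u+c}=p_u$. Consequently
\begin{equation}\label{eq:basic}
G(Q;p_u,u+c)=-\Psi_{p_u}(u)-c,\qquad \ell(u+c,v+c')=\ell(u,v)+c'-c
\end{equation}
for all constants $c,c'$. Together with (N), the first identity shows that
\begin{equation}\label{eq:reveal}
\ell(u,v)<0\quad\Longrightarrow\quad G(Q;p_u,v)>G(Q;p_u,u).
\end{equation}
We claim that $V$ carries a transitive, irreflexive relation $\prec$ with two properties:
\begin{enumerate}
\item[(i)] if $\ell(u,v)<0$, then $v\prec u$;
\item[(ii)] if $a-c\prec u\prec a+c$ for every $c>0$, then $G(Q;p_a,u)=G(Q;p_a,a)$.
\end{enumerate}

Under (W1), let $v\prec u$ mean that $G(Q;p,v)\ge G(Q;p,u)$ for all $p$, with strict inequality for at least one $p$. This relation is transitive and irreflexive. Property (i) follows from \eqref{eq:reveal} and (W1). In the situation of (ii), \eqref{eq:basic} gives $|G(Q;p_a,u)-G(Q;p_a,a)|\le c$ for every $c>0$.

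Under (W2), write $B=B_Q$. By \eqref{eq:reveal}, $B(v)\ne B(u)$ whenever $\ell(u,v)<0$. Since $\ell(u,u-1)=-1$, the continuous function $u\mapsto B(u)-B(u-1)$ has no zero on $V$. After changing the sign of $B$ and adjusting $\Phi_Q$ if necessary, we may assume it is positive. For fixed $u$, the set $\{v:\ell(u,v)<0\}$ is convex and contains $u-1$. The continuous function $v\mapsto B(u)-B(v)$ has no zero on this set, so it is positive there. Let $v\prec u$ mean $B(v)<B(u)$. Then (i) holds. In the situation of (ii), continuity gives $B(u)=B(a)$, which proves the claim.

\smallskip
\emph{Step 2: updates are comonotone with log-weights.} For every $Q$ we have
\begin{equation}\label{eq:cycle}
\ell(u,v)+\ell(v,u)\ge0\qquad(u,v\in V).
\end{equation}
Otherwise, choose $c$ with $\ell(v,u)<c<-\ell(u,v)$. By \eqref{eq:basic}, both $\ell(u,v+c)$ and $\ell(v+c,u)$ are negative. Then $u\prec v+c\prec u$, which is impossible.

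Now fix $p\in\PP$ and $w\in V$, and put $\delta=\log T(p,w)-\log p$. Given any $y\in V$, take
\[
v=y-\log p,\qquad u=v+w,\qquad Q=T(p,u).
\]
For this $Q$, coherence gives $p_u=p$ and $p_v=T(p,w)$. Hence
\[
\ell(u,v)=\psi(y)-\psi(y+w),\qquad \ell(v,u)=\psi(y+\delta+w)-\psi(y+\delta).
\]
So \eqref{eq:cycle} gives \eqref{eq:mixed}, and by Lemma~\ref{lem:comonotone} the elements $w$ and $\log T(p,w)-\log p$ are comonotone.

\smallskip
\emph{Step 3: identification of the rule.} Fix $p$ and let $\Theta(u)=\log T(p,u)$. Step~2, applied with reference $T(p,v)$ and log-weight $u-v$, shows that $\Theta$ satisfies the hypothesis of Lemma~\ref{lem:affine}. Since $\Theta(0)=\log p$, there is $\eta(p)\ge0$ with $T(p,u)=\pi_{p,\eta(p)u}$ for all $u$.

As $T$ is nontrivial, $\eta:=\eta(p_0)$ is positive for some $p_0$. Any $p\in\PP$ equals $T(p_0,v)$ with $v=(\log p-\log p_0)/\eta$. Therefore
\[
T(p,u)=T(p_0,v+u)=\pi_{p_0,\eta v+\eta u}=\pi_{p,\eta u}.
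\]

\smallskip
\emph{Step 4: identification of the order.} Fix $Q$ again and write $b(u)=M_\eta(Q,u)$, so that $b(u+c)=b(u)+c$. We now know that $p_u=\pi_{Q,-\eta u}$. With $y=\log Q+(1-\eta)u$,
\[
\ell(u,u+w)=\psi(y+w)-\psi(y),\qquad
b(u+w)-b(u)=\frac{\psi(y+(1-\eta)w)-\psi(y)}{1-\eta},
\]
where the last quotient is read as $\E_Q[w]$ if $\eta=1$. These expressions have the same linear term in $w$. By \eqref{eq:taylor},
\begin{equation}\label{eq:error}
\bigl|\ell(u,v)-b(v)+b(u)\bigr|\le C\|v-u\|^2,\qquad C=\tfrac12\bigl(1+|1-\eta|\bigr).
\end{equation}
The left side is unchanged when constants are added to $u$ and to $v$.

Suppose $\Delta=b(u)-b(v)>0$. For $0\le j\le k$ let $u_j=u+\frac jk(v-u)+c_j$, with the constant $c_j$ chosen so that $b(u_j)=b(u)-j\Delta/k$. Then $u_0=u$ and $u_k=v$. By \eqref{eq:error},
\[
\ell(u_j,u_{j+1})\le-\frac{\Delta}{k}+\frac{C\|v-u\|^2}{k^2},
\]
which is negative for large $k$. Property (i) and transitivity give
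\begin{equation}\label{eq:order}
b(v)<b(u)\quad\Longrightarrow\quad v\prec u .
\end{equation}

\smallskip
\emph{Step 5: conclusion.} Given $p$ and $u$, let $a$ be $(\log Q-\log p)/\eta$ plus the constant that makes $b(a)=b(u)$. Then $p_a=p$ and $Q=\pi_{p,\eta a}$. By \eqref{eq:order}, $a-c\prec u\prec a+c$ for every $c>0$. Using in turn (ii), (C), Proposition~\ref{prop:identity} and $b(a)=b(u)$, we get
\[
G(Q;p,u)=G(Q;p,a)=-\Psi_p(a)=F_\eta(Q;p,a)=F_\eta(Q;p,u).
\]
The formula for the gap follows from Proposition~\ref{prop:identity}.
\end{proof}

\begin{proof}[Proof of Corollary~{\upshape\ref{cor:KL}}]
Apply Steps 1, 4 and 5 with $T(p,u)=\pi_{p,u}$ and $\eta=1$. None of them uses $\dim V\ge3$.
\end{proof}

\begin{remark}[The role of coherence]
For a single trial distribution, \eqref{eq:cycle} is only a monotonicity condition. Coherence makes the same pair $(w,\delta)$ occur at every base point $y$. Moving $y$ toward the boundary isolates any two pure states and gives a separate monotonicity condition for each pair. Three such conditions are compatible only if the update is linear in logarithmic coordinates.
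\end{remark}

\section{Proof of Theorem~\ref{thm:range}}\label{sec:range}

\begin{proof}[Proof of Theorem~{\upshape\ref{thm:range}}]
Write $\Lambda(v)=\log\E_Q[e^v]$, $a=\log(Q/p)$ and $z=u-a$. The negative part of $a$ is $Q$-integrable because $\E_Q[e^{-a}]=1$, so admissibility gives $a,z\in L^1(Q)$. We have
\[
\Psi_p(v)=\Lambda(v-a),\qquad F(Q;p,u)=-\E_Q[z],\qquad z=w+\Psi_p(u).
\]
In particular $K_Q(tz)=K_Q(tw)$ for real $t$. For $G\in\mathcal G_\eps$, put $L(v)=-G(Q;p,v)$. Its domain is
\[
\mathcal A=\{v\in L^1(Q):\Lambda(v-a)<\infty\}.
\]

\emph{Step 1: comparison.} We claim that for $v,v'\in\mathcal A$,
\begin{equation}\label{eq:compare}
\Lambda(-v')<\infty\ \text{ and }\ \Lambda(v-v')<-\eps\quad\Longrightarrow\quad L(v)\le L(v').
\end{equation}
Let $p'=Qe^{-v'-\Lambda(-v')}$. Then $D(Q\,\|\,p')<\infty$, $\pi_{p',v'}=Q$, and $\Psi_{p'}(v)-\Psi_{p'}(v')=\Lambda(v-v')$. So $(Q,p',v)$ and $(Q,p',v')$ are admissible, and
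\[
G(Q;p',v)\ge-\Psi_{p'}(v)>-\Psi_{p'}(v')+\eps\ge G(Q;p',v').
\]
Now (W1) gives \eqref{eq:compare}.

\smallskip
\emph{Step 2: the lower endpoint.} We show that for every $k\ge1$,
\begin{equation}\label{eq:Lupper}
L(u)\le k\Lambda(z/k)+(k-1)\eps .
\end{equation}
For $k=1$ this is (N). For $k\ge2$, let $z_m=\max(z,-m)$ with $m>0$. Then $\Lambda(z_m)<\infty$, and so $\Lambda(tz_m)<\infty$ for $0\le t\le1$. Choose $c>\eps+\Lambda(z_m/k)$ and set
\[
v_0=u,\qquad v_j=a+(1-j/k)z_m+jc\quad(1\le j\le k-1).
\]
All $v_j$ lie in $\mathcal A$. For $j\ge1$ we have $\Lambda(-v_j)<\infty$, because $z_m$ is bounded below, and $v_{j-1}-v_j\le z_m/k-c$. By \eqref{eq:compare} and (N),
\[
L(u)\le L(v_{k-1})\le\Lambda(z_m/k)+(k-1)c .
\]
Let $c$ decrease to $\eps+\Lambda(z_m/k)$, and then let $m\to\infty$. Dominated convergence gives \eqref{eq:Lupper}. Thus
\[
G-F=\E_Q[z]-L(u)\ge\eps-k\bigl(\eps+K_Q(w/k)\bigr)
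\]
for every $k$, that is, $G-F\ge\eps-d_\eps(w)$.

\smallskip
\emph{Step 3: the upper endpoint.} Assume $\Lambda(-u)<\infty$, and let $k\ge1$ satisfy $\Lambda(-z/k)<\infty$. Choose $c>\eps+\Lambda(-z/k)$ and set
\[
v_j=a+(1-j/k)z-jc\qquad(0\le j\le k).
\]
Each $v_j$ is a convex combination of $u$ and $a$ plus a constant. By convexity of $\Lambda$, it lies in $\mathcal A$ and satisfies $\Lambda(-v_j)<\infty$. Since $v_{j+1}-v_j=-z/k-c$, \eqref{eq:compare} gives
\[
L(u)\ge L(a-kc)\ge-kc-\eps ,
\]
where the second inequality uses $\pi_{p,a-kc}=Q$. Letting $c$ decrease, we obtain
\[
G-F\le\eps+k\bigl(\eps+K_Q(-w/k)\bigr).
\]
This is trivially true when $\Lambda(-z/k)=\infty$. Hence $G-F\le\eps+d_\eps(-w)$.

\smallskip
\emph{Step 4: attainment.} Convexity of $K_Q$ gives
\[
(k+l)K_Q\Bigl(\frac{v+v'}{k+l}\Bigr)\le kK_Q(v/k)+lK_Q(v'/l).
\]
Therefore $d_\eps(v+v')\le d_\eps(v)+d_\eps(v')$; the cases in which $v$, $v'$ or $v+v'$ is constant are immediate. For $H\in[0,\infty)$ let $h=\min(d_\eps,H)$. This function is finite, subadditive and invariant under addition of constants, with $h(0)=0$ and $h\le\eps+K_Q$.

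Define $G_\pm=F$ at all trial distributions other than $Q$. At an admissible triple $(Q,p',v)$, put $a'=\log(Q/p')$ and
\begin{align*}
G_+(Q;p',v)&=F(Q;p',v)+\eps-h(a-a')+h(a-v),\\
G_-(Q;p',v)&=F(Q;p',v)+\eps+h(a'-a)-h(v-a).
\end{align*}
Since $a$ is fixed, both functions satisfy (S). The gap of $F$ at $(Q,p',v)$ is $K_Q(v-a')$. By subadditivity, the gaps of $G_\pm$ are at least
\[
K_Q(v-a')+\eps-h(v-a')\ge0 .
\]
If $Q=\pi_{p',v}$, then $v-a'$ is constant and both gaps equal $\eps$. Thus $G_\pm\in\mathcal G_\eps$. At the given triple $(Q,p,u)$,
\[
G_+-F=\eps+\min\bigl(d_\eps(-w),H\bigr),\qquad G_--F=\eps-\min\bigl(d_\eps(w),H\bigr).
\]
Varying $H$ produces every real number in $[\eps-d_\eps(w),\eps+d_\eps(-w)]$.

Finally, add to $F+\eps$ the constant $H$ at those triples $(Q',p',v)$ for which $\E_{Q'}[e^{-v}]=\infty$. The result satisfies (S) and lies in $\mathcal G_\eps$, because $Q'=\pi_{p',v}$ implies $\E_{Q'}[e^{-v}]=e^{-\Psi_{p'}(v)}<\infty$. When $\E_Q[e^{-u}]=\infty$, this supplies all values in $[\eps,\infty)$.
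\end{proof}

\begin{proof}[Proof of Corollary~{\upshape\ref{cor:range}}]
If $Q=\pi_{p,u}$, then \eqref{eq:threshold} holds and $0\le G-F\le\eps$, so (a) and (b) are clear. Assume $Q\ne\pi_{p,u}$.

(a) Let $v\in L^1(Q)$. If $\E_Q[e^{tv}]<\infty$ for some $t>0$, then
\[
0\le kK_Q(v/k)\le\E_Q\bigl[k(e^{v/k}-1)-v\bigr]\longrightarrow0,
\]
because the integrand decreases to zero and is integrable for large $k$. In that case $d_0(v)=0$. Otherwise $d_0(v)=\infty$. Now $\E_Q[e^w]=1$ and $\log\E_Q[e^{-tw}]=tD_{1+t}(Q\,\|\,\pi_{p,u})$, so (a) follows from Theorem~\ref{thm:range}.

(b) If $w$ is bounded, then $e^{-u}$ is at most a constant times $p/Q$, so $\E_Q[e^{-u}]<\infty$. Hoeffding's lemma \cite{Hoeffding} states that $K_Q(tw)\le t^2(\osc w)^2/8$. For $\eps>0$, the choice $k=\lceil\osc w/\sqrt{8\eps}\,\rceil$ in \eqref{eq:d} gives $d_\eps(\pm w)\le\eps+\sqrt{\eps/2}\,\osc w$. For $\eps=0$, let $k\to\infty$.

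(c) The moment generating function of $w$ is finite near zero. Hence $k^2K_Q(\pm w/k)\to\sigma^2/2$, where $\sigma^2=\Var_Q(w)>0$. The choice $k=\lceil\sigma/\sqrt{2\eps}\,\rceil$ gives $d_\eps(\pm w)\le(1+o(1))\sigma\sqrt{2\eps}$. Conversely, fix $\gamma\in(0,1)$. For all $k$ beyond some $k_0$ independent of $\eps$, the $k$th term in \eqref{eq:d} is at least $k\eps+\gamma\sigma^2/(2k)\ge\sigma\sqrt{2\gamma\eps}$. The remaining terms are bounded below by a positive number independent of $\eps$. Thus $d_\eps(\pm w)\sim\sigma\sqrt{2\eps}$.
\end{proof}

\section{Sharpness of the hypotheses}\label{sec:sharp}

The examples in \cite[Section 6]{Rubin} show that nonnegativity and tightness cannot be omitted. The examples below concern the conditions introduced here. Distributions are written as mass functions, and $\X$ is finite except in the last example.

\begin{example}[Limits to weakening (W)]
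Let
\[
G(Q;p,u)=\min\bigl\{F(Q;p,u),\ -\min_xu(x)\bigr\}.
\]
Both entries are at least $-\Psi_p(u)$, so (N) and (T) hold. But $G(Q;p,0)=0\ne F(Q;p,0)$ for $Q\ne p$. This $G$ depends on $u$ through two continuous statistics, so the single statistic in (W2) cannot be replaced by two. It depends on $p$ monotonically through the single continuous statistic $D(Q\,\|\,p)$, so the roles of $p$ and $u$ in (W) cannot be exchanged. Continuity in (W2) is also needed: every functional, including $G=-\Psi_p(u)$, factors through an injection $B:\R^{\X}\to\R$.
\end{example}

\begin{example}[The composition law is needed]
Fix $x_1\in\X$, put $\eta(Q)=1+Q(x_1)$, and let $G(Q;p,u)=F_{\eta(Q)}(Q;p,u)$. Then (S) and (N) hold. By the intermediate value theorem, for each $(p,u)$ there is $t\in(1,2)$ with $t=\eta(\pi_{p,tu})$. Choose such a $t$ and set $T(p,u)=\pi_{p,tu}$. This rule is nontrivial, ignores constants, and makes the gap vanish. However, $G$ is not $F_\eta$ for any fixed $\eta$: by Proposition~\ref{prop:identity}, the two gaps have different zeros at each $Q$ with $\eta(Q)\ne\eta$.
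\end{example}

\begin{example}[The rule must ignore constants]
Let $\eta:\X\to(0,1)$ be nonconstant, and let $T(p,u)=\pi_{p,\eta u}$ with the pointwise product. This rule obeys the composition law and $T(p,0)=p$. Define
\[
U_Q(u)=\sum_xQ(x)\frac{e^{(1-\eta(x))u(x)}}{1-\eta(x)},\qquad
G(Q;p,u)=-\inf\{\Psi_p(v):U_Q(v)\ge U_Q(u)\}.
\]
The infimum is finite, since $\Psi_p(v)\to-\infty$ forces $U_Q(v)\to0$. Conditions (W1) and (N) are immediate. As a function of $e^u$, $U_Q$ is concave with gradient $Qe^{-\eta u}$, which is proportional to $p$ when $Q=T(p,u)$. In that case $U_Q(v)\ge U_Q(u)$ implies $\E_p[e^v]\ge\E_p[e^u]$, so the gap vanishes. In particular it vanishes for $u=1$ at $Q=T(p,1)\ne p$, which is not true of any $F_\eta$ with constant $\eta$.
\end{example}

\begin{example}[The rule must be nontrivial]
For each $\lambda\ge1$, the functional
\[
G(Q;p,u)=\lambda\max_x\log\frac{Q(x)}{p(x)}-\Psi_Q(u)
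\]
satisfies (S) and (N), and its gap vanishes along the coherent rule $T(p,u)=p$.
\end{example}

\begin{example}[Two points do not suffice]
Let $\X=\{1,2\}$, let $\theta$ and $q$ be the log-odds of the point $1$ under $p$ and $Q$, and put $s=u(1)-u(2)$. With $\phi(t)=\log(1+e^t)$,
\[
\Psi_p(u)=u(2)+\phi(\theta+s)-\phi(\theta).
\]
Every increasing homeomorphism $h$ of $\R$ gives a nontrivial coherent rule $\theta\mapsto h^{-1}(h(\theta)+s)$. Put $\theta_q(t)=h^{-1}(h(q)-t)$ and $s_0=h(q)-h(\theta)$, and define $G$ through its gap:
\[
\gap(Q;p,u)=\int_{s_0}^s\bigl[\phi'(\theta+t)-\phi'(\theta_q(t)+t)\bigr]\,dt .
\]
The function $\theta_q$ is decreasing and $\theta_q(s_0)=\theta$, so the integrand has the sign of $t-s_0$. This gives (N) and (C). In $G=\gap-\Psi_p(u)$ the terms $\phi(\theta+s)$ cancel, and splitting the remaining integral at zero gives (S). For $h(t)=t^3$ the rule is not a tempered posterior.
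\end{example}

\begin{example}[Nonuniqueness on a countable set]
On $\X=\{1,2,\dots\}$, take $p(x)=2^{-x}$, $Q(x)\propto x^{-3}$ and $u=0$. Then $D(Q\,\|\,p)<\infty$, while $D_r(Q\,\|\,p)=\infty$ for every $r>1$. By Theorem~\ref{thm:range} with $\eps=0$, functionals satisfying (S), (N) and (T) on all admissible triples take every value in $[F(Q;p,0),\infty)$ at this triple.
\end{example}

\section{Discussion}\label{sec:discussion}

\begin{remark}[R\'enyi residuals]
Rubin \cite[Corollary 4.3]{Rubin} excludes $D_\alpha(Q\,\|\,\pi_{p,u})$, $\alpha\ne1$, as the residual of a separable decomposition. Theorem~\ref{thm:main} is consistent with this and shows in what form a R\'enyi residual can occur under its hypotheses. The trial distribution approximates the posterior after a fraction $\eta=1/\alpha$ of the log-weight has been used. It is then tilted by the remaining $(1-\eta)u$ before it is compared with $\pi_{p,u}$. Only for $\eta=1$ is this extra tilt absent.
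\end{remark}

\begin{remark}[Relation to demand theory]
On a finite set, regard $e^u$ as a bundle of goods and $p$ as a price vector. Then $e^{\Psi_p(u)}$ is the cost of the bundle, and \eqref{eq:reveal} says that a cheaper bundle that was not chosen is ranked lower. The function $e^{M_\eta(Q,u)}$ is a Cobb--Douglas utility for $\eta=1$ and has constant elasticity of substitution in general. Such utilities are classically characterized by homotheticity together with additivity across goods \cite{Burk}. In Theorem~\ref{thm:main}, additivity across goods is obtained from coherence.
\end{remark}

\begin{remark}[Scope]
The classification in Theorem~\ref{thm:main} is proved for bounded log-densities and log-weights, and for matrices of finite size. Theorem~\ref{thm:range} allows unbounded data and inexact tightness, but it treats only the commutative case, condition (W1), and the posterior rule. We do not obtain a stability theorem for an unknown rule that is only approximately coherent.
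\end{remark}

\end{document}
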